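# Optimal approximation rates for the Tchebychev weight space decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract.** The weighted Tchebychev weight space decomposition assigns to each nondominated image of a multiobjective discrete optimization problem the weights for which that image is optimal. Perini et al. (2022) introduced inner and outer approximations of these weight set components and compared box selection policies by how quickly the approximations converge. We determine the best possible worst-case rate. Fix the number $p\ge3$ of objectives and a utopia reference point, and require every component to be approximated within an $\varepsilon$ fraction of the weight set. For three objectives, we construct instances on which the outer approximations need $\Omega(\varepsilon^{-1}\log\log\varepsilon^{-1})$ images, however these are chosen. We also give a deterministic algorithm that certifies this accuracy with $O(\varepsilon^{-1}\log\log\varepsilon^{-1})$ Tchebychev scalarizations. For $p\ge4$, the corresponding tight bound is $\Theta(\varepsilon^{-(p-2)})$. The upper bounds are independent of the number of images and allow overlapping components.

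*Key words:* multiobjective optimization, Tchebychev scalarization, weight space decomposition, approximation, lower bounds

## 1. Introduction

A multiobjective discrete optimization problem (MODO) may have far more nondominated (ND) images than anyone can compute or inspect. The weight space decomposition (WSD) helps a decision maker choose among them. An image with a large weight set component stays optimal over a wide range of preferences, so the area of the component measures robustness. Under the weighted Tchebychev utility function, every ND image receives a component, although components are nonconvex and may overlap.

Perini et al. (2022) showed how a box-based algorithm can maintain inner and outer approximations of these components while it runs. They compared five box selection policies experimentally, using the gap between the two approximations. Their study raises the question of how fast the gap can close under any policy, or indeed under any algorithm.

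We answer this question for the largest gap of a component. (The sum of all gaps has no bound that is independent of the instance; see Section 2.1.) With logarithms to base 2, let

$$\Phi_3(\varepsilon):=\frac1\varepsilon\log\log\frac{16}\varepsilon,\qquad \Phi_p(\varepsilon):=\varepsilon^{-(p-2)}\quad(p\ge4).$$

For a fixed number $p\ge3$ of objectives and a fixed utopia reference point, our contributions are as follows.

1. We construct ND sets on which $\Omega(\Phi_p(\varepsilon))$ images must be found before all outer approximations are accurate to $\varepsilon$ (Theorem 1). This holds even for a policy that knows the whole frontier. It also bounds every deterministic algorithm that estimates the component volumes and learns one image per subproblem (Corollary 1).
2. We show that $O(\Phi_p(\varepsilon))$ weighted Tchebychev scalarizations reduce every gap to $\varepsilon$, on every finite instance, including those with overlapping components (Theorem 2).
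3. We show that no box selection policy attains any instance-independent rate for three objectives when the subproblem is the equal-weight sum used in the study of Perini et al. (Example 1).

Thus the optimal worst-case error after $s$ subproblems is $\Theta((\log\log s)/s)$ for three objectives and $\Theta(s^{-1/(p-2)})$ for more. We count subproblems only, not the geometric work between them.

Section 1.1 reviews earlier work, and Section 2 fixes notation. Section 3 constructs the hard instances, and Section 4 gives the matching algorithms. Section 5 returns to box selection policies, and Section 6 concludes. Two geometric lemmas are proved in the Appendix.

### 1.1. Related Work

*Weight space approaches* for the weighted sum include the outer approximations of Przybylski et al. (2010) and the inner approximations of Alves and Costa (2016) and Halffmann et al. (2020). For the Tchebychev function, Helfrich et al. (2023) describe the geometry of the components. Karakaya and Köksalan (2021) and Emmerich (2026) compute integrals over the weight set when the images are given. The closest work is Perini et al. (2022), which builds on the search region of Klamroth et al. (2015). To our knowledge, no convergence rate or lower bound has been published for its approximations. A uniform grid of weights gives the weaker upper bound $O(\varepsilon^{-(p-1)})$.

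*Approximation of monotone functions* is the analogous problem for a single boundary. See Novak (1992) and Gaillard et al. (2023) for one variable. Papageorgiou (1993) shows that deterministic integration in $k$ variables takes $\Theta(\varepsilon^{-k})$ evaluations. Our lower bound for $p\ge4$ is of this familiar kind, with $k=p-2$. The new difficulty is to approximate all boundaries of an unknown decomposition at once. We show that this costs a constant factor when $p\ge4$ and a factor of order $\log\log\varepsilon^{-1}$ when $p=3$.

*Packings of staircases* underlie the triobjective case. Recursively filling a square with hyperbolic staircases is Bohr's construction from differentiation theory (see Saks 1935), and we adapt it in Section 3.2. In anchored rectangle packing, Christ et al. (2011) derive a doubly exponential bound from a related recursion. Dumitrescu and Tóth (2015) also use hyperbolic packings. They show that hyperbola-like tiles have exponentially small total area when points are processed in order of coordinate sum. Our Lemma 6 is in the same spirit, but holds for every order. The grid walk in Lemma 3 is the classical saddleback search.

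## 2. Preliminaries

Let $Y$ be the image set of a MODO with $p\ge3$ objectives to be minimized, and put $d:=p-1$. Implied constants depend only on $p$.

**Assumption 1.** *The set $Y\subset\mathbb R^p_>$ is finite, and the reference point is the origin.*

We write $\leqq$ and $<$ for weak and strict inequality in every coordinate, and $\wedge$, $\vee$ for the coordinatewise minimum and maximum. The box with corners $a\leqq b$ is $[a,b]$, and $R(a):=[0,a]$. We say that $Y$ has *no ties* if no two images agree in any objective.

The weight set is $\Lambda:=\{\lambda\geqq0:\sum_i\lambda_i=1\}$. Let $\mu$ be its volume measure, normalized by $\mu(\Lambda)=1$. Put $\|y\|^\lambda:=\max_i\lambda_iy_i$ and $\omega(\lambda):=\min_{y\in Y}\|y\|^\lambda$. A *Tchebychev scalarization* takes $\lambda$ and returns any image attaining $\omega(\lambda)$. The *weight set component* of $y$ is
$$\Lambda(y):=\{\lambda\in\Lambda:\|y\|^\lambda=\omega(\lambda)\}.$$

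We parametrize the weights with $\lambda_p>0$ by $\pi(u):=(u,1)/(1+\sum_iu_i)$ for $u\in[0,\infty)^d$. In these coordinates, $\mu$ has density
$$d!\,\Big(1+\sum\nolimits_iu_i\Big)^{-p}\tag{1}$$
with respect to Lebesgue measure, which we denote by $\operatorname{vol}$.

### 2.1. Inner and Outer Approximations

**Definition 1.** Let $S\subseteq Y$ be a set of discovered images, and let $W\subset\Lambda$ be a set of weights whose scalarizations have been solved. For $y\in Y$, define
$$\Lambda^+_S(y):=\{\lambda\in\Lambda:\|y\|^\lambda\le\|y'\|^\lambda\text{ for all }y'\in S\},$$
$$\Lambda^-_W(y):=\{\lambda\in\Lambda:\lambda/\|y\|^\lambda\geqq w/\omega(w)\text{ for some }w\in W\}.$$
The *gap* of $y$ is $\mu(\Lambda^+_S(y)\setminus\Lambda^-_W(y))$.

For $y\in S$, the set $\Lambda^+_S(y)\supseteq\Lambda(y)$ is the outer approximation of Perini et al. Their inner approximation uses the empty boxes below certified local nadir points. Ours uses the empty boxes certified by scalarizations. It is valid because $\lambda\in\Lambda^-_W(y)$ implies
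$$\|y'\|^\lambda/\|y\|^\lambda\ge\|y'\|^w/\omega(w)\ge1\quad\text{for all }y'\in Y.\tag{2}$$

The outer approximations of a nonempty $S$ cover $\Lambda$, so the gaps of its members sum to at least $1-|S|\max_y\mu(\Lambda(y))$. This maximum can be arbitrarily small, for example on $\{y\in\mathbb Z^p_>:\sum_iy_i=N\}$ with $N$ large. For this reason we study the largest gap.

## 3. Hard Instances

**Theorem 1.** *For each $p\ge3$ there is $c_p>0$ with the following property. For every sufficiently small $\varepsilon>0$, there is an ND set $Y\subset\mathbb Z^p_>$ without ties such that every $S\subseteq Y$ with $|S|<c_p\Phi_p(\varepsilon)$ leaves an image $y\in Y$ with*
$$\mu(\Lambda(y))>\varepsilon\quad\text{and}\quad\mu(\Lambda^+_S(y))>\mu(\Lambda(y))+\varepsilon.$$

The first inequality ensures that the error also exceeds $\varepsilon$ if undiscovered images are assigned area zero, as in Perini et al.

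**Corollary 1.** *Suppose a deterministic algorithm accesses $Y$ through subproblems that return an arbitrary minimizer of a chosen function over the images in a chosen region, or report that the region contains none. If the algorithm always estimates the volume of every component within $\varepsilon/2$, then it solves $\Omega(\Phi_p(\varepsilon))$ subproblems on some instance.*

*Proof.* Run the algorithm on the instance of Theorem 1, and let $S$ be the set of returned images. If $|S|<c_p\Phi_p(\varepsilon)$, take $y$ from the theorem. All answers remain valid for the instance $S\cup\{y\}$, in which the component of $y$ is $\Lambda^+_S(y)$. No estimate is within $\varepsilon/2$ of both volumes. □

The rest of this section proves Theorem 1.

### 3.1. From Tiles to Weight Set Components

For $x\in[0,1)^d$, let $Q(x):=[x,\mathbf 1]$. Given a sequence $x^1,\dots,x^n$ of such points and $J\subseteq\{1,\dots,n\}$, put
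$$T_J(i):=Q(x^i)\setminus\bigcup_{j\in J,\ j<i}Q(x^j).$$
The *tile* $T(i)$ is this set for $J=\{1,\dots,n\}$. The *error* of $x^i$ under $J$ is $\operatorname{vol}(T_J(i)\setminus T(i))$.

**Definition 2.** The sequence is *$(\delta,s)$-hard* if, for every $J$ with $|J|<s$, some point has both tile volume and error greater than $\delta$.

**Lemma 1.** *A $(\delta,s)$-hard sequence yields an ND set $Y\subset\mathbb Z^p_>$ without ties that satisfies the conclusion of Theorem 1 for all $|S|<s$, with $\varepsilon=d!\,p^{-p}\delta$.*

*Proof.* Let $a^j:=\mathbf 1-x^j$. Perturb the vectors $(1/a^j_1,\dots,1/a^j_d,1)$ to rational vectors $y^j$ without ties, with $y^1_p<\dots<y^n_p$.

Fix $x\in(0,1)^d$ that shares no coordinate with any $x^j$, and let $u:=\mathbf 1-x$. For all sufficiently small perturbations,
$$\|y^j\|^{(u,1)}=y^j_p\ \text{ if }x\in Q(x^j),\qquad \|y^j\|^{(u,1)}>y^n_p\ \text{ otherwise}.$$
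Hence $x\in T(i)$ implies $\pi(u)\in\Lambda(y^i)$. Likewise, $x\in T_J(i)\setminus T(i)$ implies $\pi(u)\in\Lambda^+_S(y^i)\setminus\Lambda(y^i)$, where $S=\{y^j:j\in J\}$.

The density (1) is at least $d!\,p^{-p}$ on the unit cube, and there are finitely many pairs $(i,J)$. By Fatou's lemma, a sufficiently small perturbation therefore satisfies all the required strict inequalities.

Finally, multiply by a common denominator and delete the dominated images. Without ties, these have empty components, and deleting them changes no other component. □

It remains to construct $(\delta,\Omega(\Phi_p(\delta)))$-hard sequences for small $\delta$.

### 3.2. Three Objectives

Each large tile below has a boundary with $m$ diagonal pieces of different slopes. Approximating it costs about $m$ times as much as approximating a triangle of the same area. A recursion of depth $2^m$ makes such tiles fill a constant fraction of the square.

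**Lemma 2.** *If $m\ge2$ and $m2^m+4\le\log(1/\delta)$, there is a $(\delta,m/(64\delta))$-hard sequence in $[0,1)^2$.*

*Proof. Construction.* In the unit square, define
$$K_i:=[2^{-i},2^{1-i}]\times[2^{i-1-m},2^{i-m}]\quad(1\le i\le m),$$
$$P_i:=[2^{-i},2^{1-i}]\times[2^{i-m},1]\quad(1\le i<m).$$
Transfer these sets to any axis-parallel rectangle $P$ by translation and coordinatewise scaling. Call the $P_i$ the *children* of $P$. Each $K_i$ has area $c_P:=2^{-m-1}\operatorname{vol}(P)$. Child $P_i$ occupies a fraction $2^{-i}-2^{-m}\ge2^{-m}$ of $P$. Together the children occupy a fraction $1-\beta$, where $\beta:=(m+1)2^{-m}$.

Starting from the unit square, form the tree of rectangles of depths $0,\dots,2^m-1$. Let $N:=\lceil1/\delta\rceil$. The sequence of a node $P$ lists, in order:

1. the sequences of $P_1,\dots,P_{m-1}$, unless $P$ has maximal depth;
2. for each $i$, the $N-1$ points that divide the decreasing diagonal of $K_i$ into equal parts, called the *diagonal points* of $K_i$;
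3. the lower left corner of $P$.

We use the sequence of the root.

*Separation.* No point $x$ preceding the sequence of $P$ has $Q(x)$ meeting the interior of $P$. This follows by induction on depth, because earlier siblings lie to the right.

Within $P$, the sets $P_j$ and $K_j$ with $j<i$ lie to the right of $K_i$. The sets $P_j$ with $j\ge i$ and $K_j$ with $j>i$ lie above it. So among the points preceding the corner of $P$, only the diagonal points of $K_i$ have quadrants meeting the interior of $K_i$.

In particular, the tile of that corner contains half of each $K_i$. The depth bound gives $c_P\ge2^{-m2^m-1}\ge8\delta$, so this tile has area greater than $\delta$.

*Counting.* Suppose every corner has error at most $\delta$ under $J$. Fix $P$. Let $J$ contain $k_i$ diagonal points of $K_i$, and put $k_P:=\sum_ik_i$.

These points cut the diagonal of $K_i$ into $k_i+1$ pieces. A piece of relative length $h$ leaves a triangle of area $c_Ph^2/2$ uncovered above the diagonal. The uncovered area above the diagonal is thus at least $c_P/(2(k_i+1))$. With all diagonal points it is $c_P/(2N)$. By convexity, the error of the corner of $P$ is at least
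$$\frac{c_P}2\Big(\frac{m^2}{k_P+m}-\frac mN\Big).$$
Since $c_Pm\le1$, we obtain $k_P+m\ge c_Pm^2/(4\delta)$. Since $c_P\ge8\delta$, it follows that $k_P\ge c_Pm^2/(8\delta)$.

The areas of all nodes sum to $(1-(1-\beta)^{2^m})/\beta\ge1/(2\beta)$. Therefore
$$|J|\ge\sum_Pk_P\ge\frac{m^2\,2^{-m-1}}{8\delta}\cdot\frac1{2\beta}=\frac{m^2}{32(m+1)\delta}\ge\frac m{64\delta}.\qquad\square$$

The largest admissible $m$ is $(1+o(1))\log\log(1/\delta)$. This proves Theorem 1 for $p=3$.

### 3.3. Four or More Objectives

Here one large tile suffices. Put $h:=2^{d+1}(d-1)!\,\delta$, assume $h\le1/4$, and take an even $N\ge d/h$. List all nonnegative points of $N^{-1}\mathbb Z^d$ with coordinate sum $1/2$, followed by the origin. The tile of the origin has volume at least $2^{-d}/d!$, which exceeds $\delta$ when $\delta$ is small.

The slab $\{x\geqq0:\tfrac12+h\le\sum_ix_i\le\tfrac12+2h\}$ lies in the unit cube and has volume at least $h\,2^{1-d}/(d-1)!=4\delta$. Rounding down shows that each of its points lies in $Q(x^j)$ for some listed $x^j\ne0$. Each such $Q(x^j)$ covers volume at most $(2h)^d$ of the slab.

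Hence the origin has error greater than $\delta$ whenever $|J|<2\delta/(2h)^d$. This threshold is $\Theta(\delta^{1-d})=\Theta(\Phi_p(\delta))$, which completes the proof of Theorem 1. □

## 4. Attaining the Lower Bound

**Theorem 2.** *Fix $p\ge3$. Given $\varepsilon\in(0,1)$, a deterministic algorithm solves $O(\Phi_p(\varepsilon))$ Tchebychev scalarizations, with weights $W$ and returned images $S$, such that*
$$\mu\big(\Lambda^+_S(y)\setminus\Lambda^-_W(y)\big)\le\varepsilon\quad\text{for every }y\in Y.$$
*This holds for every $Y$ satisfying Assumption 1, with or without ties.*

The guarantee includes undiscovered images, whose approximations can be read from $S$ and $W$ without further subproblems. This formulation is needed because, with ties, arbitrarily many large components can overlap.

Without ties, all large components can also be listed. If $\mu(\Lambda(y))>\varepsilon$, then $\Lambda^-_W(y)\ne\emptyset$, and (2) with $y'=y$ shows that $y$ is optimal for some $w\in W$. So $y$ is the unique image with $w_iy_i=\omega(w)$ for some $i$. Hence $p$ feasibility problems per weight find all such images.

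### 4.1. Reduction to Monotone Functions

**Definition 3.** Let $g:[0,1]^d\to\mathbb R$ be nondecreasing, and let $Z$ be a finite set of points at which $g$ has been evaluated. A point $x$ is *settled at level $t$* if some $z\in Z$ satisfies either
$$x\leqq z\text{ and }g(z)<t,\qquad\text{or}\qquad x\geqq z\text{ and }g(z)\ge t.$$
The set $Z$ is *$\delta$-resolving* if, whenever $g(a)\le t$, the part of $R(a)$ not settled at level $t$ has volume at most $\delta$.

**Proposition 1.** *For every nondecreasing $g$ and $\delta\in(0,1)$, a $\delta$-resolving set can be found deterministically with $O(\Phi_p(\delta))$ evaluations.*

*Proof of Theorem 2.* We treat the weights at which objective $p$ attains $\|y\|^\lambda$. The same procedure is repeated for the other objectives.

The function $g(u):=\min_{y\in Y}\|y\|^{(u,1)}$ is nondecreasing, and one scalarization at $\pi(u)$ evaluates it. For $k\ge0$, apply Proposition 1 to $C_k:=[0,2^k]^d$, rescaled to the unit cube, with $\delta_k:=2^{k/2}\varepsilon$. Nothing is needed once $\delta_k\ge1$. Since $\Phi_p(\delta_k)\le2^{-k/2}\Phi_p(\varepsilon)$, the total cost is $O(\Phi_p(\varepsilon))$.

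Fix $y\in Y$, and put $t:=y_p$ and $a:=(t/y_1,\dots,t/y_d)$. Objective $p$ attains $\|y\|^{(u,1)}$ exactly for $u\in R(a)$, and $g\le t$ there. Suppose $u\in R(a)$ is settled at level $t$ by $z$.

- If $u\leqq z$ and $g(z)<t$, the image returned for $z$ is strictly better than $y$ at $\pi(u)$. So $\pi(u)\notin\Lambda^+_S(y)$.
- If $u\geqq z$ and $g(z)\ge t$, then $(u,1)/t\geqq(z,1)/g(z)$. So $\pi(u)\in\Lambda^-_W(y)$.

Only unsettled points contribute to the gap. The set $R(a)\cap C_k$ is a box of the form $R(a')$ with $g(a')\le t$, so its unsettled part has volume at most $2^{kd}\delta_k$. On $C_k\setminus C_{k-1}$, with $C_{-1}:=\emptyset$, the density (1) is $O(2^{-kp})$. The contribution to the gap is therefore $O(\sum_k2^{-k}\delta_k)=O(\varepsilon)$. Rescaling $\varepsilon$ by a constant finishes the proof. □

For Proposition 1 it likewise suffices to find an $O(\delta)$-resolving set. We use the following search.

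**Lemma 3.** *Given a box $K\subseteq[0,1]^d$, a level $t$ and an integer $r\ge1$, at most $(2r+1)(r+1)^{d-2}$ evaluations settle $K$ at level $t$, except for volume at most $d\operatorname{vol}(K)/r$.*

*Proof.* Divide $K$ into $r^d$ equal cells. In each of the $(r+1)^{d-2}$ parallel planar slices of grid vertices, start at the upper left vertex. Step right if $g<t$, and down otherwise. This settles every vertex of the slice within $2r+1$ evaluations.

A cell containing an unsettled point has $g<t$ at its lowest vertex and $g\ge t$ at its highest. Each chain of cells in direction $\mathbf 1$ contains at most one such cell, and there are at most $dr^{d-1}$ chains. □

### 4.2. Four or More Objectives

*Proof of Proposition 1 for $d\ge3$.* A *dyadic box* is a product of intervals $[j2^{-i},(j+1)2^{-i})\subseteq[0,1)$. Those of volume $2^{-k}$ have at most $(k+1)^{d-1}$ shapes, with $2^k$ boxes of each shape.

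Put $\rho_k:=2^{-k}(k+1)^{d+1}/\delta$. For each dyadic box of volume $2^{-k}$ with $\rho_k\ge1$, evaluate $g$ at its upper corner $c$. Then apply Lemma 3 at level $g(c)$ with $r=\lceil\rho_k\rceil$. Because $d\ge3$, the number of evaluations is
$$O\Big(\sum_k(k+1)^{d-1}2^k\rho_k^{d-1}\Big)=O\Big(\delta^{1-d}\sum_k(k+1)^{O(1)}2^{-k(d-2)}\Big)=O(\delta^{1-d}).$$

Now let $g(a)\le t$. The binary expansions of the $a_i$ partition $R(a)$, up to a null set, into dyadic boxes, with at most one of each shape. The upper corner $c$ of each satisfies $g(c)\le t$.

Consider such a box of volume $2^{-k}$. If it was processed and $g(c)<t$, it is entirely settled. If it was processed and $g(c)=t$, Lemma 3 leaves volume at most $d2^{-k}/\rho_k$. The same bound is trivial if $\rho_k<1$. The total unsettled volume is at most $d\delta\sum_k(k+1)^{-2}\le2d\delta$. □

For $d=2$ this argument loses a power of $\log(1/\delta)$, and a different method is needed.

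### 4.3. Three Objectives

Let $d=2$. We first describe how to settle one tile, and then give a sweep that chooses the tiles.

Tiles now extend downward from their corners. For a sequence of *anchors* $b^1,b^2,\dots$ in the unit square, the tile of $b^l$ is $R(b^l)\setminus\bigcup_{l'<l}R(b^{l'})$. If $T$ has anchor $b$ and $x\in T$, then $[x,b]\subseteq T$. Put $v_{ij}:=(2^{-i},2^{-j})$ for integers $i,j\ge0$, and define
$$I(T):=\{(i,j):b-v_{ij}\in T\},\qquad\ell(T):=\sum_{(i,j)\in I(T)}2^{-(i+j)/2}.$$

**Lemma 4.** *For a given tile $T$ and level $t$, at most $5\ell(T)^2/\delta$ evaluations settle $T$ at level $t$, except for area at most $2\delta$.*

*Proof.* The blocks $[b-2v_{ij},b-v_{ij}]\cap[0,1]^2$ with $(i,j)\in I(T)$ cover $T$ up to a null set. Put $\rho_{ij}:=2^{-(i+j)/2}\ell(T)/\delta$. When $\rho_{ij}\ge1$, apply Lemma 3 to the block with $r=\lceil\rho_{ij}\rceil$, at a cost of at most $5\rho_{ij}$. Whether processed or not, the block has unsettled area at most $2\cdot2^{-i-j}/\rho_{ij}$. Summing over $I(T)$ gives both bounds. □

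Let Refine$(T,t)$ denote this procedure, except that it does nothing when $\operatorname{vol}(T)\le\delta$. The next lemma bounds its total cost and shows that the construction of Section 3.2 is extremal up to a constant. It is proved in Appendix Section 7.2.

**Lemma 6 (packing; stated here and numbered after the sweep lemma below).** *For every finite sequence of anchors and every $\delta\in(0,1)$,*
$$\sum_{T:\ \operatorname{vol}(T)>\delta}\ell(T)^2=O\big(\log\log(16/\delta)\big).$$

Algorithm 1 maintains the union $D$ of the rectangles $R(b)$ of all anchors so far, and a set $G$ of evaluated points, called *probes*. For the current $D$ and $G$, write
$$\varphi(x):=\operatorname{vol}(R(x)\setminus D),\qquad V:=D\cup\bigcup_{z\in G}R(z).$$
The function $\varphi$ is continuous, nondecreasing, and zero on the axes.

```
Algorithm 1  Sweep for Three Objectives
Require: oracle for a nondecreasing g on [0,1]^2, accuracy δ
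Ensure:  a 54δ-resolving set
 1: D ← ∅, G ← ∅
 2: loop
 3:   while some z has φ(z) ≤ δ and vol(R(z) \ V) ≥ δ/2 do
 4:     evaluate g(z) and add z to G
 5:   if G = ∅ then return all evaluated points
 6:   τ ← min{g(z) : z ∈ G}
 7:   z^1,…,z^r ← coordinatewise minimal elements of
                  {z ∈ G : g(z) = τ}, by increasing first coordinate
 8:   split z^1,…,z^r greedily into runs
 9:   for each run z^i,…,z^j, in order, do
10:     b ← z^i ∨ z^j;  Refine(R(b) \ D, τ)
11:     D ← D ∪ R(b);  remove z^i,…,z^j from G
```

In line 8, a run that starts at $z^i$ absorbs the next point $z^j$ if an evaluation shows $g(z^i\vee z^j)\le\tau$. Otherwise $z^j$ starts a new run. Thus every anchor $b$ has been evaluated, has value $\tau$, and lies above all probes of its run. Since $D$ only grows, every probe always satisfies $\varphi(z)\le\delta$.

The next lemma, proved in Appendix Section 7.1, says that the probes meet every large unswept corner.

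**Lemma 5.** *Whenever line 5 is reached, every $a$ with $\varphi(a)>16\delta$ satisfies $z\leqq a$ for some probe $z$.*

*Proof of Proposition 1 for $d=2$. Cost.* The set $V$ never shrinks, and each new probe increases its area by at least $\delta/2$. So at most $2/\delta$ probes are ever created. Each round removes a probe, so the algorithm terminates. Line 8 makes at most one evaluation per removed probe. By Lemmas 4 and 6, all calls to Refine together cost $O(\Phi_3(\delta))$.

*Accuracy.* Let $g(a)\le t$. Consider the first round in which, at line 5, no probe has value below $t$. Let $D$, $G$ and $\varphi$ refer to that moment. All earlier anchors have value below $t$. Hence $D$ is settled at level $t$, as is every point above a probe.

If $R(a)$ contains no probe, then $\varphi(a)\le16\delta$ by Lemma 5, and we are done. Otherwise every probe in $R(a)$ has value exactly $t$. So $\tau=t$, and each such probe lies above some $z^l$ from line 7.

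The points $z^l$ have increasing first and decreasing second coordinates. Those in $R(a)$ therefore form an interval $z^i,\dots,z^j$. This interval cannot contain the first points of two consecutive runs, since their join would lie in $R(a)$ and have value at most $t$. So it meets at most two runs.

Every point of $R(a)$ that lies above none of $z^i,\dots,z^j$ belongs to $R(n)$ for one of the *notches*
$$n=(z^i_1,a_2),\qquad n=z^l\vee z^{l+1}\ \ (i\le l<j),\qquad n=(a_1,z^j_2).$$
None of $z^i,\dots,z^j$ is strictly below a notch, and hence no probe is. Lemma 5 and continuity give $\varphi(n)\le16\delta$.

A notch between two members of one run lies below the anchor of that run. There are at most three other notches, and they contribute unsettled area at most $48\delta$.

It remains to consider $R(b)\setminus D$ for at most two anchors $b$ of this round. Let the run of $b$ start at $z^l$. Every earlier anchor $b'$ of the round satisfies $b\wedge b'\leqq z^l$. So $R(b)\setminus D$ is covered by the tile of $b$ and the set $R(z^l)\setminus D$. The tile has unsettled area at most $2\delta$, and the second set has area at most $\delta$. The total is at most $48\delta+2\cdot3\delta=54\delta$. □

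## 5. Box Selection Policies

Theorem 1 applies to every box selection policy, since each step finds at most one image. In the other direction, a good policy alone cannot achieve the rate of Theorem 2. The computational study of Perini et al. minimizes the sum of the objectives over the selected box, and this subproblem can dictate the order of discovery.

**Example 1.** Let $y^k:=(A+n-k,\,k,\,k)$ for $k=1,\dots,n$, where $A$ is a large integer. This is an ND set without ties, and the objective sums increase with $k$. The first image found is $y^1$.

Suppose $y^1,\dots,y^k$ have been found, with $k<n$. A box $\{y:y<u\}$ in the queue contains none of them. Its bound $u_1$ is either the initial bound or the first coordinate of a known image, so $u_1>y^{k+1}_1$. If the box contains any image, it therefore contains $y^{k+1}$, and the subproblem returns $y^{k+1}$. Every policy finds the images in the same order.

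On the set $\{\lambda:\lambda_1\ge n/A\}$, whose measure tends to 1 as $A\to\infty$, we have $\|y^k\|^\lambda=\lambda_1(A+n-k)$. There, only $y^n$ is optimal, while the outer approximation assigns the whole set to the most recently found image. Under every policy, the largest gap therefore stays arbitrarily close to 1 until all $n$ images have been found. □

## 6. Conclusions

For fixed $p\ge3$, approximating every Tchebychev weight set component within $\varepsilon$ takes $\Theta(\Phi_p(\varepsilon))$ subproblems in the worst case. Three objectives are exceptional. There, the cost of resolving one curved boundary and the cost of locating many small components both have order $1/\varepsilon$, and their interaction produces the factor $\log\log\varepsilon^{-1}$.

The constants have not been optimized, and the algorithms have not been tested computationally. The lower bound does not cover randomized volume estimates that may fail with small probability. It would also be of interest to know whether the convex components of the weighted sum decomposition avoid the extra factor for three objectives.

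## 7. Appendix

### 7.1. Proof of Lemma 5

We first show that
$$\varphi(u\vee v)\,\varphi(u\wedge v)\le\varphi(u)\,\varphi(v).\tag{3}$$
This is trivial for comparable points, so assume $u_1<v_1$ and $u_2>v_2$. The lines $x_1=u_1$ and $x_2=v_2$ cut $R(u\vee v)\setminus D$ into lower left, upper left, lower right and upper right parts. Denote their areas by $\alpha,\beta,\gamma,\zeta$. Then (3) is equivalent to $\alpha\zeta\le\beta\gamma$.

Take $x$ in the lower left part and $x'$ in the upper right part. The points $(x_1,x'_2)$ and $(x'_1,x_2)$ lie above $x\notin D$, so they are outside $D$. They belong to the upper left and lower right parts, respectively. This exchange of coordinates is injective and preserves four-dimensional volume, which proves (3).

Now suppose that $\varphi(a)>16\delta$ and $R(a)$ contains no probe. For each probe $z$, the point $z\wedge a$ lies on the top or right side of $R(a)$. Let $q$ be the rightmost such point on the top side, or $(0,a_2)$ if there is none. Let $q'$ be the highest on the right side, or $(a_1,0)$ if there is none. Then
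$$V\cap R(a)\subseteq D\cup R(q)\cup R(q'),\qquad\varphi(q),\varphi(q')\le\delta.$$

Choose $x\leqq a$ with $\varphi(x_1,a_2)=\varphi(a_1,x_2)=4\delta$. By (3), $\varphi(x)\le16\delta^2/\varphi(a)<\delta$. Hence some $z$ on the segment from $x$ to $a$ has $\varphi(z)=\delta$.

Since $z\vee q\geqq(x_1,a_2)$, inequality (3) gives $\varphi(z\wedge q)\le\delta^2/(4\delta)=\delta/4$. In the same way, $\varphi(z\wedge q')\le\delta/4$. Therefore $\operatorname{vol}(R(z)\setminus V)\ge\delta/2$, and the loop in line 3 would not have stopped. □

### 7.2. Proof of Lemma 6

For a tile $T$, let $m_T(k)$ be the number of pairs $(i,j)\in I(T)$ with $i+j=k$.

**Claim.** *For integers $k\ge0$ and $s\ge1$, at most $2^{k-s+1}$ tiles satisfy $m_T(k)\ge2s+1$.*

*Proof.* Let $\mathcal F$ be the family of these tiles. For $T\in\mathcal F$ with anchor $b$, choose points $x^0,\dots,x^{2s}\in T$ of the form $b-v_{ij}$ with $i+j=k$, ordered by increasing first coordinate. Associate with $T$ the two boxes
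$$[x^0\wedge x^s,\,b]\qquad\text{and}\qquad[x^s\wedge x^{2s},\,b].$$
Each lies in the unit square and has area at least $2^{s-k}$. Their intersection is $[x^s,b]\subseteq T$, and their top and right sides lie in $T$.

If $B$ is either box and $b'$ is an earlier anchor, then
$$R(b')\cap B\ne\emptyset\quad\Longrightarrow\quad b'\in B.\tag{4}$$
Otherwise $R(b')$ would meet the top or right side of $B$, although it is disjoint from $T$.

Call a box *occupied* if it contains the anchor of an earlier tile of $\mathcal F$, and charge it to the latest such anchor. We show that no anchor is charged twice. The two boxes of one tile cannot charge the same anchor, because their intersection lies in that tile. Suppose instead that $b'$ is charged by a box with anchor $b$ and by a box $\tilde B$ of a later tile. Then $b'\in R(b)\cap\tilde B$, so $b\in\tilde B$ by (4). As $b$ comes after $b'$, this contradicts the choice of $b'$ for $\tilde B$.

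At least $|\mathcal F|$ of the $2|\mathcal F|$ boxes are therefore unoccupied. By (4), an unoccupied box is disjoint from all boxes of earlier tiles in $\mathcal F$. Each point of the square thus lies in at most two unoccupied boxes, which gives $|\mathcal F|\,2^{s-k}\le2$. □

Now consider a tile of area greater than $\delta$. Define the integer $h$ by $2^{-h-1}<\operatorname{vol}(T)\le2^{-h}$, so that $0\le h\le H:=\lfloor\log(1/\delta)\rfloor$.

For $(i,j)\in I(T)$, the box $[b-v_{ij},b]$ lies in $T$, so $m_T(k)=0$ for $k<h$. The smaller boxes $[b-v_{ij},b-v_{ij}/2]$ have disjoint interiors and area $2^{-i-j-2}$. Hence $m_T(h+e)\le2^{e+2}$ for all integers $e\ge0$.

Let $M(T)$ be the least integer $M\ge1$ such that $m_T(h+e)\le2M+4e$ for all $e\ge0$. It exists because $m_T(k)\le k+1$. Splitting the following sum at $e=\log M(T)$ gives
$$\ell(T)\le2^{-h/2}\sum_{e\ge0}\min\big\{2^{e/2+2},\ 2^{-e/2}(2M(T)+4e)\big\}=O\Big(\sqrt{M(T)\operatorname{vol}(T)}\Big).\tag{5}$$

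If $M(T)>M\ge1$, then $m_T(h+e)\ge2(M+2e)+1$ for some $e$. For fixed $h$ and $e$, the Claim bounds the total area of such tiles by
$$2^{-h}\cdot2^{h+e-(M+2e)+1}=2^{1-M-e}.$$
Summing over $e$ and $h$, the tiles with $M(T)>M$ have total area at most $(H+1)2^{2-M}$. Tiles are disjoint, so their total area is also at most 1. Consequently,
$$\sum_{T:\ \operatorname{vol}(T)>\delta}M(T)\operatorname{vol}(T)\le1+\sum_{M\ge1}\min\{1,(H+1)2^{2-M}\}=O(\log(H+2)).$$
Together with (5), this proves the lemma. □

## References

Alves MJ, Costa JP (2016) Graphical exploration of the weight space in three-objective mixed integer linear programs. *European Journal of Operational Research* 248(1):72–83.

Christ T, Francke A, Gebauer H, Matoušek J, Uno T (2011) A doubly exponentially crumbled cake. arXiv:1104.0122.

Dumitrescu A, Tóth CD (2015) Packing anchored rectangles. *Combinatorica* 35(1):39–61.

Emmerich MTM (2026) Computing the integral R2 indicator by perspective mapping and box decomposition. arXiv:2606.30530.

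Gaillard P, Gerchinovitz S, de Montbrun É (2023) Adaptive approximation of monotone functions. arXiv:2309.07530.

Halffmann P, Dietz T, Przybylski A, Ruzika S (2020) An inner approximation method to compute the weight set decomposition of a triobjective mixed-integer problem. *Journal of Global Optimization*, doi:10.1007/s10898-020-00898-9.

Helfrich S, Perini T, Halffmann P, Boland N, Ruzika S (2023) Analysis of the weighted Tchebycheff weight set decomposition for multiobjective discrete optimization problems. *Journal of Global Optimization* 86:417–440.

Karakaya G, Köksalan M (2021) Evaluating solutions and solution sets under multiple objectives. *European Journal of Operational Research* 294(1):16–28.

Klamroth K, Lacour R, Vanderpooten D (2015) On the representation of the search region in multi-objective optimization. *European Journal of Operational Research* 245(3):767–778.

Novak E (1992) Quadrature formulas for monotone functions. *Proceedings of the American Mathematical Society* 115:59–68.

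Papageorgiou A (1993) Integration of monotone functions of several variables. *Journal of Complexity* 9:252–268.

Perini T, Helfrich S, Halffmann P, Boland N, Ruzika S (2022) Computing Tchebychev weight space decomposition for multiobjective discrete optimization problems. Preprint, Optimization Online.

Przybylski A, Gandibleux X, Ehrgott M (2010) A recursive algorithm for finding all nondominated extreme points in the outcome set of a multiobjective integer programme. *INFORMS Journal on Computing* 22(3):371–386.

Saks S (1935) On the strong derivatives of functions of intervals. *Fundamenta Mathematicae* 25:235–252.
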